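# Asymptotically Optimal Backbone Packing in Wireless Networks with Point-to-Multipoint Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of broadcasting without coding in wireless networks with bidirectional, error-free point-to-multipoint links. Our main result is that every $k$-connected graph on $n$ vertices contains $(1-\varepsilon)k/\ln n$ vertex-disjoint connected dominating sets, provided that $n$ and $k/\ln n$ exceed a constant depending on $\varepsilon$. The leading constant is best possible for $\ln n\ll k\ll n$. The previous bound was $\Omega(k/\log^2 n)$. The theorem allows integer node capacities, and for fixed $\varepsilon$ the sets can be found in randomized polynomial time. Consequently, under any collision-free scheduling constraints, a periodic policy with no queueing at the relays achieves a $(1-o(1))/\ln n$ fraction of the cut-set bound. In some networks, no store-and-forward policy does asymptotically better.

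**Keywords:** Broadcasting, Connected Dominating Sets, Vertex Connectivity, Network Coding Gap

## 1. Introduction and Related Work

In the broadcast problem, a source must deliver a stream of packets to every node of a network. For point-to-point links, the achievable rate is described by classical packing theorems. Edmonds' theorem packs as many arborescences as the minimum cut allows [2]. The theorem of Nash-Williams and Tutte gives $\lfloor k/2\rfloor$ disjoint spanning trees in a $k$-edge-connected graph [3, 4]. Each tree carries its own stream without interacting with the others.

A wireless transmission is heard by all neighbors of the sender, so the role of a spanning tree passes to a connected dominating set, which we call a *backbone*. Sinha and Modiano [1] showed that their Universal Max-Weight policy achieves the broadcast capacity in this model by selecting a minimum-weight backbone for each packet. They also showed that the finite-horizon problem is NP-complete, in contrast with Edmonds' theorem. Their results do not say how large the capacity is, or how much of it a fixed family of backbones can deliver.

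The closest results are the following.

- Censor-Hillel, Ghaffari and Kuhn [5] proved that a $k$-connected graph has a *fractional* backbone packing of size $\Omega(k/\log n)$, and that this order is optimal. Ene, Korula and Vakilian [7] treated node capacities.
- For *disjoint* backbones, the bound $\Omega(k/\log^5 n)$ of [5] was improved to $\Omega(k/\log^2 n)$ in [6].
- Draganić and Krivelevich [8] obtained $(1+o(1))d/\ln d$ disjoint backbones in $d$-regular pseudorandom graphs. They asked whether $\Omega(k/\log n)$ holds in general.
- Feige, Halldórsson, Kortsarz and Srinivasan [9] showed that minimum degree $k$ gives $(1-o(1))k/\ln n$ disjoint dominating sets, which need not be connected.

We show that in a $k$-connected graph with $k\gg\ln n$, the bound of [9] can be met with connected sets. The difficulty is that domination alone may require almost every vertex. The vertices that connect a backbone must then be taken away from other backbones, whose own connections may depend on them.

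The contributions of this paper are:

- We pack $(1-o(1))k/\ln n$ backbones whenever $k/\ln n\to\infty$, and show that the constant is optimal when also $k=o(n)$. This answers the question of [8] in that range.
- We deduce that the worst-case ratio of the cut-set bound to the broadcast capacity of an $n$-node bidirectional network is $(1+o(1))\ln n$.
- We reduce connectivity to a system of local demands, and prove an allocation lemma that satisfies these demands even when they depend on each other cyclically.

Section 2 gives the model and the main theorem, and Section 3 gives the converse. Section 4 plans each backbone in a relaxed network without competition. Section 5 allocates the physical vertices, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. System Model and Problem Formulation

### 2.1 Network Model

The network is a connected undirected graph $G$ on $n$ nodes, with a source $r$ and integer capacities $c_v\ge0$. In each slot, a set of nodes from a given family $\mathcal M$ of collision-free schedules is activated. An active node $v$ sends up to $c_v$ packets that it holds, and each is received by all its neighbors. As in [1], the *broadcast capacity* $\lambda^*$ is the supremum of the rates at which store-and-forward policies can deliver packets to all nodes.

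For $x$ in the convex hull of the incidence vectors of $\mathcal M$, define

$$k(x)=\min\Big\{c_rx_r,\ \min_Z\sum_{v\in Z}c_vx_v\Big\},$$

where $Z$ ranges over the sets that avoid $r$ and disconnect $G$. The *cut-set bound* is $k^*=\max_x k(x)$. Every delivered packet is sent by $r$ and by a node of each such $Z$, so $\lambda^*\le k^*$. Network coding achieves $k^*$ [17].

### 2.2 Backbone Packings

A *backbone* is a set of nodes that induces a connected subgraph and contains a node of every closed neighborhood. A *packing* is a list of backbones in which each node $v$ occurs at most $c_v$ times. We call $(G,c)$ *$k$-connected* if deleting any nodes of total capacity less than $k$ leaves a nonempty connected graph. A $k$-vertex-connected graph with unit capacities has this property, and its packings are families of disjoint backbones.

> **Theorem 1.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $n\ge C$ and $k\ge C\ln n$, then every $k$-connected $(G,c)$ on $n$ nodes has a packing of at least $(1-\varepsilon)k/\ln n$ backbones. For fixed $\varepsilon$, a randomized polynomial-time algorithm finds such a packing, listed with multiplicities, with probability $1-o(1)$.

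> **Corollary 2.** If $n\ge C$, then $\lambda^*\ge(1-\varepsilon)k^*/\ln n$ for every $\mathcal M$ and all capacities. All smaller rates are achieved by a periodic policy in which only the source queues.

*Proof.* Assume $k^*>0$ and take a rational maximizer $x$. Realize it by a frame of $F$ slots, with $Fk^*\ge C\ln n$. The integer capacities $Fc_vx_v$ make $G$ $(Fk^*)$-connected. Theorem 1 gives $\lceil(1-\varepsilon)Fk^*/\ln n\rceil$ backbones. Add $r$ to each, which the capacity of $r$ permits.

In each frame, the source starts at most one packet on each backbone. A member at distance $d$ from $r$ within that backbone forwards the packet exactly $d$ frames later. Each node thus sends at most one packet per backbone per frame. ∎

Without interference, and with $k^*\ge C\ln n$, the frame can be a single slot. In general it may be long.

## 3. Limits of Store-and-Forward Broadcast

> **Theorem 3.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $n\ge C$ and $C\ln n\le k\le n/C$, some $k$-vertex-connected graph on $n$ vertices has at most $k/((1-\varepsilon)\ln n)$ disjoint backbones. With no interference, capacity $k$ at a suitable source and capacity one elsewhere, it has $k^*=k$ and $\lambda^*\le k/((1-\varepsilon)\ln n)$.

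The example is a random set-cover instance, in the spirit of [5, 9]. The proof is in Appendix A.1.

Theorems 1 and 3 show that for $\ln n\ll k\ll n$, the number of disjoint backbones guaranteed by $k$-connectivity is $(1+o(1))k/\ln n$. They also show that the largest ratio $k^*/\lambda^*$ over $n$-node networks is $(1+o(1))\ln n$.

## 4. Backbones for a Relaxed Network

Fix $\varepsilon\le1/100$. We prove Theorem 1 with $1-25\varepsilon$ in place of $1-\varepsilon$. Throughout, $C$ is sufficiently large in terms of $\varepsilon$, and $o(1)$ refers to $n\to\infty$.

In this section each future backbone, called a *class*, receives a small set of vertices. It then plans how to connect them as if all other vertices were at its disposal.

### 4.1 Copies and Pools

We may assume that $k\le n^2$. Otherwise put $b=\lceil k/n^2\rceil$, replace $c_v$ by $\lfloor c_v/b\rfloor$ and $k$ by $\lfloor k/b\rfloor-n$, and repeat each backbone $b$ times. This preserves the hypothesis and loses a factor $1-O(1/n)$. We may also cap all capacities at $k$.

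Form a graph $H$ with $c_v$ copies of each node $v$. Two copies are adjacent when their nodes are equal or adjacent. From now on, *vertex* means a vertex of $H$, and $N[\cdot]$ is the closed neighborhood in $H$. There are at most $n^3$ vertices, and deleting fewer than $k$ of them leaves $H$ connected.

For each node $w$, let $N_w$ be the set of copies of $w$ and of its neighbors. Then $|N_w|\ge k$, and $N[u]=N_w$ for every copy $u$ of $w$. It suffices to find disjoint connected vertex sets that each meet every $N_w$. Put

$$t=\Big\lfloor\frac{(1-20\varepsilon)k}{\ln n}\Big\rfloor,\qquad \kappa=(1-4\varepsilon)k,\qquad \tau=\frac{10\ln n}{\varepsilon^2k}.$$

Independently, each vertex becomes:

- a *seed of class $i$* with probability $\varepsilon/t$, for each $i\in\{1,\dots,t\}$;
- *spare* with probability $\varepsilon$;
- *reserve* with probability $\varepsilon$;
- *ordinary* otherwise.

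Let $Y_i$ consist of the vertices $u$ such that $N[u]$ contains no seed of class $i$. Each vertex draws an independent uniform $\xi_u\in[0,\varepsilon)$. Set

$$\xi_u^i=\big(\xi_u-\tau\,|\{j<i:u\in Y_j\}|\big)\bmod\varepsilon .$$

A spare vertex $u\in Y_i$ with $\xi^i_u<\tau$ is *offered to class $i$ at time $\xi_u^i$*.

Let $O_i$ consist of the seeds of class $i$ and the vertices offered to it. The *view* of class $i$ lists these seeds and offers, with their times. Let $T^0_i$ consist of the seeds and the vertices offered before time $\tau/2$. A vertex $u$ is *housed* in class $i$ if $N[u]$ meets $T_i^0$.

> **Lemma 4.**
> 1. With probability $1-o(1)$, the sets $O_i$ are disjoint.
> 2. For each $i$, with probability $1-o(1)$, every unhoused vertex has at least $(1-\varepsilon)k$ housed neighbors.
> 3. Given the view of class $i$, the types of the vertices outside $O_i$ are independent. Each is ordinary with probability at least $1-3\varepsilon$, and reserve with probability at least $\varepsilon$.

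The proof is in Appendix A.2. We discard a class for which part 2 fails. For the rest of this section, fix a class and omit its index. Everything constructed here is a function of its view.

### 4.2 A Forest of Relays

The next lemma lets each vertex be used as a connector toward just one neighbor. It follows from the element-connectivity reduction of Hind and Oellermann [11], as used for Steiner tree packing in [12, 13].

> **Lemma 5.** There is a rooted spanning forest of $H$ such that, for every partition of $T^0$ into nonempty sets $A$ and $A'$, at least $k$ of its trees meet both $N[A]$ and $N[A']$.

*Proof.* For each $d\in T^0$, add a new vertex $d^*$ adjacent to $N[d]$. No two new vertices can be separated by deleting fewer than $k$ edges and old vertices. The reduction lemma [11, 12] states that every edge between two old vertices can be either deleted or contracted while preserving this property.

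Apply it until no such edge remains. The remaining old vertices represent disjoint connected subsets of $H$. Those adjacent to both $A^*$ and $A'^*$ separate these two sets, so there are at least $k$ of them. Take a spanning tree of each subset. ∎

Write $\pi(u)$ for the parent of $u$, when it has one.

### 4.3 The Merging Process

We maintain a set $T$ of *terminals*, partitioned into *bodies*. Initially $T=T^0$, and two terminals share a body when they are copies of the same node. Let $q$ be the current number of bodies.

Some vertices $u$ have a permanent *anchor* $h(u)\in T$. Initially each housed vertex is anchored at a terminal in $N[u]$. A vertex $v$ has the following *pins*:

- a pin $(v,d)$ for each terminal $d\in N[v]$;
- a pin $(u,h(u))$ for each anchored $u$ that is $v$ or a child of $v$.

A pin $(u,d)$ *leads to* the body containing $d$. Let $e_v$ be the set of bodies to which pins of $v$ lead. Define $f_v\subseteq e_v$ in the same way, except that pins of the first kind count only when $d\in T^0$.

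For a family $(a_v)$ of sets of bodies and a set $U$ of bodies, put

$$\rho(U)=\sum_v(|a_v\cap U|-1)^+ .$$

For a partition $P$ of $U$, put

$$\operatorname{rk}(P)=\rho(U)-\sum_{X\in P}\rho(X)=\sum_v(\text{number of parts meeting }a_v-1)^+ .$$

The family has *strength* $\sigma$ on $U$ if $\operatorname{rk}(P)\ge\sigma(|P|-1)$ for every $P$. The set $U$ is *tight* if $|U|\ge2$ and $\rho(U)\ge\kappa(|U|-1)$. On a minimal tight set, the family has strength $\kappa$.

Start a clock at $\tau/2$, and repeatedly apply the first applicable rule.

**R1.** If some set is tight for $(e_v)$, merge a minimal such set $U$ into one body. Call $U$, with the family $(e_v\cap U)$, a *shared block* of strength $\kappa$.

**R2.** Suppose that $u$ is unanchored and that, for some body $x$, at least $\kappa$ vertices $v\in N[u]$ satisfy $N[v]\cap x\ne\varnothing$. Anchor $u$, and all other copies of its node, at a terminal of $x$. Record these vertices $v$ as their common *witness set*.

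**R3.** If $q=1$, stop.

**R4.** If at least $\varepsilon kq$ vertices are unanchored, advance the clock until an unanchored vertex $u$ is offered. Make $u$ a terminal and a new body. Anchor every unanchored vertex of $N[u]$ at $u$. Discard the class if the clock reaches $\tau$.

**R5.** Call $v$ *settled* if $|f_v|\ge2$ and $v$ and all its children are anchored. Put $K=\lfloor\varepsilon k\rfloor$. Choose a minimal set $U$, with $|U|\ge2$, that contains $f_v$ for at least $K(|U|-1)$ settled vertices $v$. For these vertices, choose pairs $a_v\subseteq f_v$ that contain $K$ edge-disjoint spanning trees on $U$. Merge $U$, and call it a *private block* of strength $K$.

> **Lemma 6.** Rule R5 can be carried out whenever it is reached. With probability $1-o(1)$, the process stops at R3, and every vertex is then anchored. At most $n$ bodies are created initially or by R4. Each vertex supplies a pair to at most one private block.

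The proof is in Appendix A.3. We also count the $n$ sets $N_w$ as witness sets. There are then at most $2n$ witness sets, each of size at least $\kappa$.

### 4.4 Pieces and Links

Fix the constant $s=\lceil2\cdot10^9\varepsilon^{-10}\rceil$. We refine each block so that large sets have large boundaries. The proof is a minimal-dense-subgraph argument of the kind introduced by Mader [15], with a concave correction as in [18].

> **Lemma 7.** A block of strength $\sigma$ can be merged in stages, each merging a set $U$ of at least two bodies, called a *piece*, such that:
> 1. the block's family has strength $(1-\varepsilon)\sigma$ on $U$;
> 2. every bipartition of $U$ with at least $s$ bodies on each side is crossed by at least $\varepsilon\sigma\sqrt s/2$ sets of the family.

*Proof.* Put $\psi(y)=\sigma(y-1)-\varepsilon\sigma(\sqrt y-1)$. Merging preserves strength, so the current set of bodies of the block satisfies $\rho(U)\ge\psi(|U|)$.

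Take any $U$ with $|U|\ge2$ satisfying this inequality. If every part $X$ of a partition $P$ has $\rho(X)\le\psi(|X|)$, then

$$\operatorname{rk}(P)\ge(1-\varepsilon)\sigma(|P|-1)+\varepsilon\sigma\Big(\sum_{X\in P}\sqrt{|X|}-\sqrt{|U|}\Big).$$

The last bracket is nonnegative. For two parts of size at least $s$, it is at least $(2-\sqrt2)\sqrt s$.

Hence a partition violating either condition has a part with $\rho(X)>\psi(|X|)$, and necessarily $|X|\ge2$. Replace $U$ by that part, and continue until both conditions hold. Merge $U$ and repeat. ∎

Pieces inherit the labels *shared* and *private*. Over all pieces, $\sum(|U|-1)\le n$.

Suppose that $a_v$ meets a piece in bodies $x_1,\dots,x_d$. For $j<d$, create a *link* between $x_j$ and $x_{j+1}$, using one pin of $v$ leading to each. Its *center* is $v$. Its *leaves* are the at most two children of $v$ that occur in these pins.

We can arrange that each pin is used by at most two shared links. Give every pin two tokens when it is created, and charge one token per use. A piece spends $2(d-1)$ tokens of $v$, at most two from each body. The merged body therefore retains at least two. Thus, within one class:

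$$\text{each vertex is a leaf of at most two shared links, and occurs in at most two private links.}\tag{1}$$

## 5. Allocation in the Physical Network

### 5.1 Three Tools

A *link system* is a multigraph whose edges each have a center and at most two leaves, the leaves being children of the center. For a partition $P$ of its ground set, contract the parts. Let $\operatorname{rk}_v(P)$ be the largest size of a forest formed by links with center $v$.

The system has strength $\sigma$ if $\sum_v\operatorname{rk}_v(P)\ge\sigma(|P|-1)$ for all $P$. For a piece, this agrees with Section 4.3. A forest with $j$ edges touches at most $2j$ parts. Therefore:

$$\text{if every bipartition is crossed by links of }\lambda\text{ distinct centers, the strength is at least }\lambda/2.\tag{2}$$

The first tool adapts the sampling bound for polymatroid bases of Călinescu, Chekuri and Vondrák [10].

> **Lemma 8.** Consider a link system of strength $\sigma$ on $U$. Independently, each vertex is *on* with probability at least $p$ and *available* with probability at least $p+a$, and every vertex that is on is available. Call a link *live* if its center is on and its leaves are available. The probability that some bipartition is crossed by live links of fewer than $m$ distinct centers is at most
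> $$\varepsilon^{-m}(|U|-1)\exp\big(-(1-\varepsilon)pa^2\sigma\big).$$

Call a link of class $i$ a *reserve link* if its center and each of its leaves is a reserve vertex or belongs to $O_i$.

> **Lemma 9.** Given the view of a class that was not discarded, the following holds with probability $1-o(1)$. In every piece, each bipartition with at least $2s$ bodies on both sides is crossed by reserve links of at least $40k$ distinct centers.

The third tool resolves competition between classes. An *option* asks to *take* a set $B$ of vertices, and possibly to *leave* one vertex $z\notin B$. It involves at most three vertices in total. A *demand* is a list of $\mu$ options in which each vertex is involved at most twice.

> **Lemma 10.** Consider $D$ demands in which every vertex belongs to the set $B$ of at most $L$ options, where $1\le L\le\mu/600$. With probability at least $1-D(600L/\mu)^{\mu/12}$, a randomized procedure chooses one option from each demand so that the taken sets are disjoint and no vertex to be left is taken.

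There is no bound on the number of options that ask to leave a given vertex. This matters because one center may serve almost all bodies of its class. The three proofs are in Appendices A.4–A.6.

### 5.2 Satisfying the Local Demands

Give each vertex an independent uniform color $\chi(v)\in\{1,\dots,t\}$. For each class and each vertex, also toss an independent coin with success probability $2/(\varepsilon t)$.

For class $i$, a vertex is available if it is ordinary or lies in $O_i$. An available vertex is on

- for shared links and witness sets, if its color is $i$;
- for private links, if its class-$i$ coin succeeds.

Put $m=\lfloor\varepsilon\ln n/\ln(1/\varepsilon)\rfloor$, so that $\varepsilon^{-m}\le n^\varepsilon$. Condition on the view and apply Lemma 8 with $a=1-4\varepsilon$. For shared pieces, $p=(1-3\varepsilon)/t$. For private pieces, $p=2(1-3\varepsilon)/(\varepsilon t)$. In both cases $p\le\varepsilon$, and the exponent is at least

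$$(1-\varepsilon)^2(1-3\varepsilon)(1-4\varepsilon)^3\,\frac kt\ \ge\ (1-17\varepsilon)\frac kt\ \ge\ (1+3\varepsilon)\ln n .$$

The same bound applies to a witness set, regarded as parallel links without leaves between two points.

Call a class *good* if it was not discarded, the conclusion of Lemma 9 holds, and:

- every witness set contains at least $m$ vertices that are on;
- every bipartition of every piece is crossed by live links of at least $m$ distinct centers.

Summing over pieces and witness sets, the last two conditions fail with probability $O(n^{-2\varepsilon})$. Thus each class is good with probability $1-o(1)$. We keep only the good classes.

**Forming demands.** Put $\mu=\lfloor m/(4s)\rfloor$, so that $\mu=\Theta(\ln n)$. For each witness set, form a demand from $\mu$ of its vertices that are on.

In each piece, start with every body in its own group. While two groups are joined by live links of $\mu$ distinct centers, form a demand from $\mu$ such links and unite the groups.

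If several groups remain, take for each group $m$ live links that leave it and have distinct centers. Fewer than $\mu$ of them go to any one other group. We can therefore greedily form $2s$ batches with disjoint sets of target groups, each containing between $\mu$ and $2\mu$ links. Form a demand from $\mu$ links of each batch.

Each link occurs in at most two demands. Moreover:

$$\begin{gathered}\text{if one link is chosen from every demand of a piece, then each component of}\\\text{the chosen links is the whole piece or has at least }2s\text{ bodies.}\end{gathered}\tag{3}$$

Turn these entries into options, omitting all vertices of $O_i$:

- a shared link takes its leaves and leaves its center;
- a private link takes its center and its leaves;
- a witness vertex takes nothing and leaves that vertex.

Only ordinary vertices are involved. Within a demand, each vertex occurs at most once as a center and once as a leaf.

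**Bounding the load.** Put $\ell=\lceil10\ln n/\ln\ln n\rceil$ and fix a vertex $u$. The forests are independent of the colors, so

$$\Pr\big[\chi(\pi_i(u))=i\text{ for at least }\ell\text{ classes }i\big]\le\binom t\ell t^{-\ell}\le\frac1{\ell!}.\tag{4}$$

By (1), the probability that $u$ occurs in $\ell$ private links with successful coins is at most $(4/\varepsilon)^\ell/\ell!$. Both bounds are $n^{-10+o(1)}$.

Hence, with probability $1-o(1)$, we may take $L=6\ell=o(\mu)$ in Lemma 10. There are $O(n^3)$ demands, so its procedure succeeds with probability $1-o(1)$.

For a good class $i$, let $A_i$ consist of:

- the set $O_i$;
- the vertices taken by its chosen options;
- all untaken ordinary vertices of color $i$.

These sets are disjoint. Each $A_i$ meets all its witness sets and contains the centers and leaves of its chosen links. In particular, it meets every $N_w$.

### 5.3 Completing the Backbones

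Fix a good class $i$. Give each pin $(u,d)$ a *foot* in $A_i\cap N[u]$. If $d\in N[u]$, the foot is $d$. Otherwise $u$ was anchored by R2, and the foot is a fixed vertex of $A_i$ in its witness set. Every foot is equal or adjacent to a terminal. Since all vertices are anchored, every component of $H[A_i]$ contains a terminal, and there are at most $n$ components.

A *split* of $A_i$ is a partition into two nonempty unions of components. If a pin leads to a body that is not divided by the split, its foot lies on that body's side. For R2 this holds because the body contains the body used to define the witness set.

> **Lemma 11.** For every split of $A_i$, there are reserve links of at least $40k$ distinct centers whose two feet lie on opposite sides.

*Proof.* Both sides contain terminals. Initial bodies are cliques, and bodies created by R4 are single vertices. Hence there is a first piece whose union is divided. Its individual bodies are undivided, so the split induces a bipartition of that piece.

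A chosen link cannot cross this bipartition, because its center and leaves lie in $A_i$ and join its two feet. By (3), both sides have at least $2s$ bodies. Lemma 9 now applies. ∎

Regard each reserve link of class $i$ as joining the components that contain its feet. By Lemma 11 and (2), this link system has strength $20k$.

Give every vertex a fresh independent label: $i$ with probability $1/(2t)$ for each $i$, and *free* with probability $1/2$. Apply Lemma 8, with "on" meaning label $i$ and "available" meaning label $i$ or free. With probability at least

$$1-\varepsilon^{-2\ell}\,n\exp\big(-2.5(1-\varepsilon)k/t\big)=1-o(1),$$

every split is crossed by live reserve links of at least $2\ell$ distinct centers. Discard the classes for which this fails.

Let $A_i'$ be $A_i$ together with the reserve vertices labeled $i$. Form a multigraph $M_i$ on the components of $H[A_i']$. It has one edge for each free reserve vertex $u$ whose parent $\pi_i(u)$ has label $i$ and belongs to $A_i'$. This edge joins the component of the parent to the component of the foot of $(u,h(u))$.

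**Each $M_i$ is $2\ell$-edge-connected or has one vertex.** A cut of $M_i$ restricts to a split of $A_i$, because $A_i$ dominates $H$. Consider a live reserve link crossing this split. Its center lies in $A'_i$, on one side. One of its pins $(u,d)$ has its foot on the other side.

The vertex $u$ cannot belong to $A'_i$, since it would then join the two sides. So $u$ is a free reserve child of the center, and it gives an edge across the cut. Distinct centers have distinct children, which proves the claim.

By [3, 4], $M_i$ has $\ell$ edge-disjoint spanning trees. As in (4), with probability $1-o(1)$ each vertex is an edge of at most $\ell$ of the graphs $M_i$.

We use the following form of the matroid union theorem [16, Chapter 42]. Matroids with ground sets $E_i$ and rank functions $r_i$ have pairwise disjoint bases if and only if, for every set $X$,

$$\sum_i\big(r_i(E_i)-r_i(E_i\setminus X)\big)\le|X|.$$

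For the graphic matroid of $M_i$, each of the $\ell$ disjoint trees contains at least $r_i(E_i)-r_i(E_i\setminus X)$ elements of $X$. The sum is therefore at most $\sum_i|X\cap E_i|/\ell\le|X|$.

Thus the $M_i$ have spanning trees that use disjoint sets of free vertices. Add these vertices to the respective sets $A_i'$. The resulting sets are disjoint, connected, and meet every $N_w$.

Each class was discarded with probability $o(1)$. By Markov's inequality, at least $(1-\varepsilon)t$ classes remain with probability $1-o(1)$. Allowing for rounding and the rescaling in Section 4.1, we obtain at least $(1-25\varepsilon)k/\ln n$ backbones. This proves the existence statement of Theorem 1. ∎

### Efficient Implementation

After rescaling, $H$ has polynomial size. Every step uses standard polynomial-time algorithms [16].

- **Forests.** Each deletion or contraction in Lemma 5 is tested by maximum flows.
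- **Blocks.** The set functions in R1 and R5 are supermodular. Suitable sets are found by submodular minimization with two bodies forced into the set. Repeating the search with bodies excluded gives a minimal set. The pairs in R5 are found by matroid algorithms [14].
- **Pieces.** The descent in Lemma 7 needs only a violating partition. For condition 1, one is found by Dilworth truncation. For condition 2, enumerate $s$ bodies on each side and compute a minimum hypergraph cut. This takes $n^{O(s)}$ time.
- **Allocation.** Lemma 10 uses a single scan, and the completion uses matroid union.

This completes the proof of Theorem 1.

## 6. Conclusion

When $\ln n\ll k\ll n$, vertex connectivity $k$ guarantees $(1+o(1))k/\ln n$ disjoint backbones, and no more. In the worst case, a periodic policy with fixed backbones therefore matches the throughput of the best dynamic store-and-forward policy, including the leading constant. On a particular network, the policy of [1] may achieve much more.

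The result is asymptotic. Its constants are far too large for simulation to be informative, and it does not determine the integral packing number when $k=O(\log n)$. We also leave open whether $\ln n$ can be replaced by the logarithm of the maximum degree while keeping the constant $1$. That statement would contain the bound of [8] for every regular graph of optimal connectivity.

## References

1. A. Sinha and E. Modiano. Throughput-optimal broadcast in wireless networks with point-to-multipoint transmissions. *MobiHoc*, 2017. arXiv:1702.05197.
2. J. Edmonds. Edge-disjoint branchings. In *Combinatorial Algorithms*, 1973.
3. C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* 36, 1961.
4. W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* 36, 1961.
5. K. Censor-Hillel, M. Ghaffari and F. Kuhn. A new perspective on vertex connectivity. *SODA*, 2014.
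6. K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms* 13, 2017.
7. A. Ene, N. Korula and A. Vakilian. Connected domatic packings in node-capacitated graphs. arXiv:1305.4308.
8. N. Draganić and M. Krivelevich. Disjoint connected dominating sets in pseudorandom graphs. arXiv:2410.16072.
9. U. Feige, M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.* 32, 2002.
10. G. Călinescu, C. Chekuri and J. Vondrák. Disjoint bases in a polymatroid. *Random Structures & Algorithms* 35, 2009.
11. H. R. Hind and O. Oellermann. Menger-type results for three or more vertices. *Congr. Numer.* 113, 1996.
12. C. Chekuri and N. Korula. A graph reduction step preserving element-connectivity and packing Steiner trees and forests. *SIAM J. Discrete Math.* 28, 2014.
13. J. Cheriyan and M. Salavatipour. Packing element-disjoint Steiner trees. *ACM Trans. Algorithms* 3, 2007.
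14. A. Frank, T. Király and M. Kriesell. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Appl. Math.* 131, 2003.
15. W. Mader. Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abh. Math. Sem. Univ. Hamburg* 37, 1972.
16. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
17. D. S. Lun, M. Médard, R. Koetter and M. Effros. On coding for reliable communication over packet networks. *Physical Communication* 1, 2008.
18. J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.* 5, 1996.

## Appendix

### A.1 Proof of Theorem 3

Put $M=\lceil4/\varepsilon\rceil$. Take a clique of $Mk$ hubs and a source adjacent to all of them. The remaining vertices, at least $n/3$ in number, are receivers. Each receiver is adjacent to an independent uniform $k$-subset of the hubs. This graph is $k$-connected.

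Let $y=\lfloor(1-\varepsilon)M\ln n\rfloor$, so that $y\le k$. A receiver misses a fixed set of $y$ hubs with probability at least

$$\Big(1-\frac{k}{Mk-y}\Big)^y\ge e^{-y/(M-2)}\ge n^{-1+\varepsilon/2}.$$

The probability that some set of $y$ hubs is adjacent to all receivers is thus at most $n^y\exp(-n^{\varepsilon/2}/3)=o(1)$. Fix a graph with no such set.

Every backbone contains a hub adjacent to each receiver. This includes receivers in the backbone, since a receiver alone is not dominating. Hence every backbone contains at least $y+1$ hubs. Likewise, every delivered packet is transmitted by at least $y+1$ hubs. Both the packing size and the broadcast rate are at most $Mk/(y+1)\le k/((1-\varepsilon)\ln n)$. ∎

### A.2 Proof of Lemma 4

**Part 1.** A vertex belongs to $j$ specified sets $Y_i$ with probability at most $(1-j\varepsilon/t)^k\le n^{-\varepsilon j}$. Take $j=\lfloor\varepsilon/\tau\rfloor+1$, so that $j\ge\varepsilon^3t/10$. The probability that the vertex belongs to at least $j$ of the sets is at most

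$$(10e\,\varepsilon^{-3}n^{-\varepsilon})^j\le n^{-4}$$

for large $C$. If it belongs to fewer, the arcs of length $\tau$ that define its offers are disjoint. A union bound over the vertices finishes the proof.

**Part 3.** For fixed $i$, the variables $\xi_u^i$ are independent and uniform, even given all types. The seeds of class $i$ determine $Y_i$. The rest of the view is then a separate condition on each vertex. Outside $O_i$, this condition excludes only outcomes in which the vertex is a seed or spare.

**Part 2.** Given the seeds of class $i$, each vertex of $Y_i$ is independently offered before $\tau/2$ with probability at least $\tau/2$. If $N[u]$ contains at least $\varepsilon k$ vertices of $Y_i$, then $u$ is unhoused with probability at most $e^{-\varepsilon k\tau/2}=n^{-5/\varepsilon}$. Otherwise, $N[u]$ contains at least $(1-\varepsilon)k$ vertices outside $Y_i$, and all of these are housed. Take a union bound over $u$. ∎

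### A.3 Proof of Lemma 6

**Rule R5 is possible.** Suppose it is reached. Call a body *old* if it meets $T^0$, and *new* otherwise.

A new body contains an unhoused terminal. It therefore lies in $e_v$ for at least $(1-\varepsilon)k$ housed vertices $v$, and each such $e_v$ also contains an old body. If there were only one old body, the set of all bodies would be tight. So there are at least two.

Call $v$ *open* if $|f_v|\ge2$, or if $v$ or one of its children is unanchored. We claim that each old body $x$ belongs to $f_v$ for at least $k$ open vertices $v$.

By Lemma 5, there are $k$ trees that each contain a path from $N[x\cap T^0]$ to $N[T^0\setminus x]$. Suppose that on one such path no open $v$ has $x\in f_v$. Its first vertex is then anchored in $x$. If one end of a path edge is anchored in $x$, the parent end has $x$ in its set $f_v$ and is not open. Both ends are therefore anchored in $x$. The last vertex consequently has both $x$ and another body in its set $f_v$, a contradiction. This proves the claim.

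Let $Q$ be the number of open vertices, and count old and new bodies separately. Since the set of all bodies is not tight,

$$\kappa(q-1)>\sum_v(|e_v|-1)^+\ge kq_{\rm old}+(1-\varepsilon)kq_{\rm new}-Q .$$

Hence $Q>3\varepsilon kq$. Fewer than $\varepsilon kq$ vertices are unanchored, and each affects only itself and its parent. Thus more than $\varepsilon kq$ vertices are settled, and the required set $U$ exists.

By minimality, every partition of $U$ into $j$ parts is crossed by at least $K(j-1)$ of the sets $f_v\subseteq U$ with $v$ settled. The theorem of Frank, Király and Kriesell [14] states that such a hypergraph can be trimmed to a graph containing $K$ edge-disjoint spanning trees. This supplies the pairs.

For a settled vertex, no pins are later added to $f_v$. After the merge, $f_v$ therefore remains a single body, and $v$ is never used by R5 again.

**The process stops in time.** Let $d_v\subseteq e_v$ be the set of bodies meeting $N[v]$. Using the family $(d_v)$, define

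$$\delta=\max_P\big(\kappa(|P|-1)-\operatorname{rk}(P)\big),\qquad \Phi=\delta+\varepsilon kq,$$

where $P$ ranges over the partitions of the set of bodies. Then $\varepsilon k\le\Phi\le kq$. Merging and anchoring do not increase $\Phi$.

We claim that an application of R4, together with the subsequent applications of R1, decreases $\Phi$ by at least $\varepsilon k$. Let $u$ be the new terminal. Compare a partition of the enlarged set of bodies with its restriction to the earlier bodies.

If $\{u\}$ forms its own part, the expression defining $\delta$ gains $\kappa$ and loses at least $(1-\varepsilon)k$, from the housed neighbors of $u$. It thus falls by at least $3\varepsilon k$. Otherwise it does not increase. There are two cases.

- *No set is now tight for $(d_v)$.* The partition into single bodies then attains the maximum. So $\delta$ falls by at least $3\varepsilon k$, while $q$ rises by one.
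- *Some set is tight for $(d_v)$.* Take a minimal one. It contains $\{u\}$, since no set was tight before. It has at least three bodies, since otherwise R2 would have anchored $u$. It has strength $\kappa$, so R1 remains applicable until this whole set lies in one body. Thus $q$ falls by at least one overall, and $\delta$ does not increase.

This proves the claim.

While the clock advances, every unanchored vertex lies in $Y_i$ and has not yet been offered. Given the past, each is offered at rate at least one. The total rate is at least $\varepsilon kq\ge\varepsilon\Phi$.

Set $\Phi=0$ once the process stops at R3. It follows that $e^{\varepsilon^2k(y-\tau/2)}\Phi(y)$ is a supermartingale in the clock time $y$. Initially $\Phi\le kn$. The probability of reaching time $\tau$ is therefore at most

$$(n/\varepsilon)\,e^{-\varepsilon^2k\tau/2}=n^{-4}/\varepsilon .$$

**Remaining assertions.** When only one body remains, R2 applies to any unanchored vertex by Lemma 4(2). All vertices are therefore anchored at the end. A vertex chosen by R4 has no terminal in its closed neighborhood. Hence each node of $G$ accounts for at most one body created initially or by R4. ∎

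### A.4 Proof of Lemma 8

Couple each vertex with two independent bits, having success probabilities $p$ and $a$. The first implies that the vertex is on, and the second implies that it is available. This is possible because the probability that at least one bit succeeds is at most $p+a$. We may therefore work with independent center bits and leaf bits. Each leaf bit affects only the links of one center.

Let $F(p)$ be the expected number of components of the live links, minus one. Let $P$ be their component partition, and let $P_{-v}$ be the partition obtained with center $v$ switched off.

The partition $P_{-v}$ is independent of the leaf bits of $v$. Each link in a maximum forest of $v$ over $P_{-v}$ has its leaves available with probability at least $a^2$. Switching $v$ on therefore removes at least $a^2\operatorname{rk}_v(P_{-v})$ components in expectation. Since $P_{-v}$ refines $P$,

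$$-F'(p)\ge a^2\sum_v\mathbb E\operatorname{rk}_v(P_{-v})\ge a^2\,\mathbb E\sum_v\operatorname{rk}_v(P)\ge a^2\sigma F(p).$$

Consequently,

$$\Pr[\text{the live links do not connect }U]\le(|U|-1)e^{-pa^2\sigma}.\tag{5}$$

Now switch off each center independently with probability $\varepsilon$. If some bipartition was crossed by live links of fewer than $m$ centers, this disconnects $U$ with probability at least $\varepsilon^m$. Apply (5) with $(1-\varepsilon)p$ in place of $p$. ∎

### A.5 Proof of Lemma 9

By Lemma 4(3) and the coupling above, it suffices to consider independent center and leaf bits of probability $\varepsilon/2$.

Fix a piece with at least $4s$ bodies. Every block has strength at least $\varepsilon k/2$. By Lemma 7, every bipartition with both sides of size at least $s$ is crossed by links of at least $\lambda=\varepsilon^2k\sqrt s/4$ centers.

Consider two independent layers, each with center probability $\varepsilon/8$ and leaf probability $\varepsilon/4$. Our choice of $s$ gives

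$$\frac\varepsilon8\Big(\frac\varepsilon4\Big)^2\frac\lambda2\ge41k .$$

With probability at least $1-n^{2s}e^{-41k}$, every set of size in $[s,2s)$ is left by a live link of the first layer. In that case, the first-layer components of size less than $s$ contain fewer than $s$ bodies in total.

Attach each of these exceptional bodies to one of the larger components. There are at most $n^s$ ways to do this. Every resulting partition has all parts of size at least $s$. By (2), contracting its parts gives a system of strength $\lambda/2$. By (5), the second layer connects this system except with probability $ne^{-41k}$.

Suppose that a bipartition with both sides of size at least $2s$ is crossed by neither layer. Each side contains a larger first-layer component. Attaching the exceptional bodies within their own sides gives one of the partitions above, which the second layer fails to connect. Such a bipartition therefore exists with probability at most $2n^{2s}e^{-41k}$.

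Return to bits of probability $\varepsilon/2$, and switch off each center with probability $1/2$. The remaining bits dominate the union of the two layers. A bipartition crossed by fewer than $40k$ centers loses all of them with probability at least $2^{-40k}$. The piece thus violates the lemma with probability at most

$$2^{40k}\cdot2n^{2s}e^{-41k}\le n^{-2},$$

provided that $C\ge2s+3$. There are at most $n$ pieces. ∎

### A.6 Proof of Lemma 10

**Ordering the vertices.** For each option with a vertex $z$ to be left, draw an arc from each member of $B$ to $z$. Every vertex has out-degree at most $L$, counting multiplicity. Every induced subgraph therefore has a vertex of in-degree at most $L$. Repeatedly placing such a vertex last gives an order in which each vertex receives at most $L$ arcs from earlier vertices.

If some member of an option's set $B$ precedes its vertex $z$, move $z$ into $B$. A solution of the modified problem also solves the original one, since this $z$ then belongs to no other chosen set. After the modification:

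- each vertex belongs to at most $2L$ sets $B$;
- each remaining vertex $z$ precedes every member of its option's set $B$.

**Choosing the options.** Scan the options in order of the earliest vertex of $B$, placing those with $B=\varnothing$ last. An option is *clear* when scanned if none of its vertices has yet been taken. Each demand independently draws $J$ uniformly from $\{1,\dots,\lfloor\mu/2\rfloor\}$, and chooses its $J$-th clear option if there is one.

The chosen sets are disjoint. A chosen option's vertex $z$ has not been taken earlier. It cannot be taken later, because every later set consists of vertices after $z$. It remains to show that every demand makes a choice.

**Bounding the failure probability.** Any $j$ specified options are all chosen with probability at most $(3/\mu)^j$. To see this, we may assume that they belong to distinct demands. Fix the draws of all other demands. The requirement that these $j$ demands choose the specified options determines the entire scan, and hence determines their $j$ draws.

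If a demand makes no choice, at least $\mu/2$ of its options are not clear. Each chosen set blocks at most six of them. Thus at least $j=\lceil\mu/12\rceil$ chosen sets meet the demand's vertices. The demand involves at most $3\mu$ vertices, so at most $6\mu L$ options are candidates. Its failure probability is at most

$$\binom{6\mu L}{j}\Big(\frac3\mu\Big)^j\le\Big(\frac{18eL}{j}\Big)^j\le\Big(\frac{600L}{\mu}\Big)^{\mu/12}.$$

Summing over the $D$ demands proves the lemma. ∎
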